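# Controlled simulated annealing down to zero temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molin, Ringh, Schauer and Sharma proved that the curve of Gibbs measures $\mu_\beta\propto e^{-\beta U}$ is absolutely continuous in the 2-Wasserstein space as long as the inverse temperature $\beta$ stays bounded. We determine when this restriction can be removed. For a confining Morse potential with a single global minimizer and $\min U=0$, the curve has finite $p$-Wasserstein length up to $\beta=\infty$ if and only if $H(m)<\frac{p}{p-1}U(m)$ at every other local minimizer $m$. Here $H(m)$ is the level one must reach to get from $m$ to the global minimizer. We find the asymptotic size of the minimal velocity field, with its constant, on both sides of this threshold. For arbitrary confining $C^1$ potentials we find the exact exponential growth rate of the length. Below the threshold, a controlled diffusion of finite energy follows the curve and ends at the global minimizer in finite time.

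## 1 Introduction

Simulated annealing looks for the minimum of $U\colon\mathbb R^d\to\mathbb R$ by letting a particle diffuse in the landscape $U$ while the temperature is lowered. Its reference laws are the Gibbs measures
$$\mu_\beta(dx)=\pi_\beta(x)\,dx=Z_\beta^{-1}e^{-\beta U(x)}\,dx,$$
which concentrate on the global minimizers as $\beta\to\infty$. In a multimodal landscape, an unaided particle stays close to these laws only under very slow cooling. Molin, Ringh, Schauer and Sharma [17] therefore add a drift $v_t$ that solves
$$\partial_t\mu_{\beta(t)}+\nabla\cdot(v_t\,\mu_{\beta(t)})=0. \tag{1.1}$$
Their main result [17, Theorem 3.1] says that the *Gibbs curve* $t\mapsto\mu_{\beta(t)}$ is absolutely continuous for the distance $\mathcal W_2$ and has a unique velocity field of minimal norm, provided that the cooling stops at a positive temperature. They point out in [17, Section 3.3] that finite length as $\beta\to\infty$ would be desirable. Their proof cannot give it, because the Poincaré constant of $\mu_\beta$ may grow exponentially.

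In this work we show that finite length is decided by a different quantity. Normalize $\min U=0$, and consider a well whose bottom $m$ is not a global minimizer and whose exit lies at level $H(m)$. Cooling drains the well at a rate of about $e^{-\beta U(m)}$. This flux must cross a region of density about $e^{-\beta H(m)}$, at a kinetic cost of about
$$e^{\beta(H(m)-2U(m))}.$$
The cost can be exponentially small even though the Poincaré constant is exponentially large.

Theorem 3.1 makes this precise in every dimension and for every $\mathcal W_p$ with $1<p<\infty$. For Morse potentials with one global minimizer it gives a necessary and sufficient condition, including the borderline case. For general potentials the flux out of a well can cancel, for example by symmetry. We identify the exact extent of this cancellation and obtain the exponential growth rate of the length for every potential considered in [17].

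### 1.1 Related work

The bound on the velocity field by a Poincaré constant appears in [17] and in Chemseddine, Wald, Duong and Steidl [8]. In dimension one, [17] also treats all finite $p$, again for bounded $\beta$. Aubert [3] extends the control strategy to swarm gradient dynamics. For a unique global minimizer, the Poincaré constant has exponent $\max_m(H(m)-U(m))$; see [13, 16]. So even the optimal constant gives an exponentially growing bound as soon as there is a second well. Hasenpflug, Rudolf and Sprungk [11] estimate $\mathcal W_p(\mu_\beta,\mu_\infty)$, which bounds the remaining length only from below.

The difficulty of moving mass between modes was observed by Máté and Fleuret [15]. Its quantitative form closest to ours is due to Chen and Liu [9]. They bound the length of an annealing path from below by testing against a smoothed indicator of a mode, and they exhibit a Gaussian mixture for which the length is exponential in the dimension. Our general lower bound starts from the same kind of test function. The Wasserstein action also governs complexity bounds for annealed samplers [10, 12]. To our knowledge, these works give neither a criterion for finite length at zero temperature nor matching asymptotics.

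Several of our tools come from the theory of metastability. Comparing values of a function through a sublevel set goes back to Holley, Kusuoka and Stroock [13]. Menz and Schlichting [16] combine local Poincaré inequalities with estimates for differences of means. Our computation at a saddle is an $L^q$ version of the capacity estimate of Bovier, Eckhoff, Gayrard and Klein [7], and networks of saddles at equal height appear in [4, 5].

### 1.2 Outline

Section 2 fixes notation and defines the barrier exponent. Section 3 states and proves the main theorem, and shows that degenerate minima can cause infinite length without any barrier. Section 4 applies the theorem to controlled annealing. Three lemmas are proved in Appendix A.

## 2 Background

### 2.1 Notation

Throughout, $1<p<\infty$, $q=p/(p-1)$ and $\beta\ge1$. We write $|E|$ for Lebesgue measure and set
$$M=\{U=0\},\qquad g_\beta=U-\int U\,d\mu_\beta.$$
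For a non-empty open set $E$, we denote by $\mu_\beta^E$ the measure $\mu_\beta$ conditioned on $E$, and we put $f_E=\int f\,d\mu_\beta^E$.

A *test function* is a bounded $C^1$ function with bounded gradient. It is *normalized* if $\|\nabla f\|_{L^q(\mu_\beta)}\le1$. The symbols $\lesssim$, $\asymp$, $\sim$, $O$ and $o$ refer to $\beta\to\infty$ and are uniform over normalized $f$.

A *schedule* is a non-decreasing, locally absolutely continuous map $\beta\colon[0,T)\to[1,\infty)$ with $\beta(0)=1$ and $T<\infty$.

### 2.2 Curves in $(\mathscr P_p(\mathbb R^d),\mathcal W_p)$ and superposition

We write $|\rho'|$ for the metric derivative of a curve in the complete metric space $(\mathscr P_p(\mathbb R^d),\mathcal W_p)$.

**Theorem 2.1** ([2, Theorem 8.3.1]). *Suppose that a weakly continuous curve $(\rho_t)_{t\in I}$ in $\mathscr P_p(\mathbb R^d)$ solves $\partial_t\rho_t+\nabla\cdot(v_t\rho_t)=0$ for a Borel field with $\|v_t\|_{L^p(\rho_t)}\in L^1(I)$. Then it is absolutely continuous, and $|\rho'|(t)\le\|v_t\|_{L^p(\rho_t)}$ a.e. Conversely, every absolutely continuous curve solves this equation for a Borel field with $\|v_t\|_{L^p(\rho_t)}\le|\rho'|(t)$ a.e.*

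**Theorem 2.2** (special case of [6, Theorem 1.1]). *Let $L_tf=a(t)\Delta f+\langle\mathsf b_t,\nabla f\rangle$ have Borel coefficients, with $a\ge0$ bounded. Let $(\rho_t)_{t\in[0,T]}$ be a weakly continuous curve of probability measures with*
$$\int f\,d\rho_t-\int f\,d\rho_0=\int_0^t\!\!\int L_sf\,d\rho_s\,ds,\qquad f\in C_c^\infty(\mathbb R^d).$$
*Assume that $\mathsf b$ is $\rho_t\,dt$-integrable on bounded sets and that $|\langle\mathsf b_t(x),x\rangle|/(1+|x|)^2$ is $\rho_t\,dt$-integrable. Then the martingale problem for $L_t$ has a solution on $C([0,T],\mathbb R^d)$ with marginals $\rho_t$.*

### 2.3 Valleys of the energy landscape

Let $U$ be continuous with bounded sublevel sets and $\min U=0$. A *valley of level* $h>0$ is a connected component of $\{U<h\}$, and $\mathcal V_h$ is the set of these valleys. For $V\in\mathcal V_h$, let $\sigma(V)$ be the largest $s\in[0,h]$ such that
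$$r\longmapsto\frac{|V\cap\{U<r\}|}{|\{U<r\}|}\quad\text{is constant on }(0,s].$$
Thus $\sigma(V)$ is the energy at which the share of volume held by $V$ starts to change. The *barrier exponent* is
$$\Gamma_p=\sup\Big\{\frac hq-\sigma(V):\ h>0,\ V\in\mathcal V_h,\ \sigma(V)<h\Big\},\qquad\sup\emptyset=-\infty. \tag{2.1}$$

If $M$ is connected, let $H(x)$ be the infimum of the levels at which $x$ and $M$ lie in one valley.

**Lemma 2.3.** *If $M$ is connected, then*
$$\Gamma_p=\sup\{H(x)/q-U(x):\ H(x)>U(x)\}.$$
*The supremum may be restricted to local minimizers, and it can only be attained at local minimizers.*

*Proof.* If $U(x)<h$, the valley of level $h$ containing $x$ misses $M$ exactly when $H(x)\ge h$. Such a valley has $\sigma(V)=\min_VU$. The valley that contains $M$ also contains $\{U<r\}$ for small $r$. Its value of $\sigma$ is therefore the infimum of $U$ over the other valleys of level $h$, or $h$ if there are none. Hence $\Gamma_p$ is the supremum of $h/q-U(x)$ over $U(x)<h\le H(x)$, which gives the formula.

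If $H(x)>U(x)$, then $H$ is constant on the valley of level $H(x)$ containing $x$. Minimizing $U$ over this valley proves the last two claims. ∎

## 3 The velocity field down to zero temperature

The first of the following assumptions is always in force. The other two are used only where stated.

**Assumption 1.** $U\in C^1(\mathbb R^d)$ and $\min U=0$. There are $\alpha,R>0$ with $\langle\nabla U(x),x\rangle\ge\alpha|x|$ for $|x|\ge R$.

**Assumption 2.** $U$ is smooth near $M$, and $M$ is a finite disjoint union of compact connected smooth submanifolds without boundary, possibly points. The Hessian of $U$ is positive definite on their normal spaces.

**Assumption 3.** $U$ is smooth, its critical points are non-degenerate, and $M=\{x_*\}$.

Assumption 1 is weaker than the hypotheses of [17, Theorem 3.1], which require the lower bound $\alpha|x|^2$. It implies $U(x)\ge\alpha(|x|-R)$, so $|x|$ and $U$ have all moments under $\mu_\beta$.

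Since $\partial_\beta\pi_\beta=-g_\beta\pi_\beta$, the continuity equation in the parameter $\beta$ reads
$$\int\langle u_\beta,\nabla f\rangle\,d\mu_\beta=-\operatorname{Cov}_{\mu_\beta}(f,U)\quad\text{for all test functions }f. \tag{3.1}$$
Then $v_t=\beta'(t)u_{\beta(t)}$ solves (1.1). Define
$$S_p(\beta)=\sup_{f\text{ normalized}}\operatorname{Cov}_{\mu_\beta}(f,U),\qquad \ell_p(b)=\int_1^bS_p(\beta)\,d\beta.$$

**Theorem 3.1.** *Let $U$ satisfy Assumption 1.*

**(i)** *The curve $\beta\mapsto\mu_\beta$ is locally Lipschitz in $\mathscr P_p(\mathbb R^d)$, and its length on $[1,b]$ is $\ell_p(b)$. For each $\beta$, equation (3.1) has a unique solution $u_\beta$ of minimal $L^p(\mu_\beta)$-norm, and this norm is $S_p(\beta)$.*

**(ii)** *The length satisfies*
$$\lim_{b\to\infty}\frac1b\log\ell_p(b)=\max(\Gamma_p,0).$$

**(iii)** *If Assumption 2 holds and $\Gamma_p<0$, then*
$$S_p(\beta)=\frac1{2\beta}\|\operatorname{dist}(\cdot,M)\|_{L^p(\mu_\beta)}+O(\beta^{-2})\asymp\beta^{-3/2}.$$
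*In particular, $\ell_p(\infty)<\infty$.*

**(iv)** *If Assumption 3 holds and $\Gamma_p\ge0$, then*
$$S_p(\beta)\sim K_p\,\beta^{-1/2}e^{\beta\Gamma_p},$$
*with $K_p\in(0,\infty)$ given by (3.8). In particular, $\ell_p(\infty)=\infty$.*

Part (i) with $p=2$, composed with an absolutely continuous change of time, recovers the result of [17]. For a schedule with $\beta(T-)=\infty$, the length of $t\mapsto\mu_{\beta(t)}$ is $\ell_p(\infty)$. When this is finite, completeness provides an endpoint $\mu_\infty$, necessarily carried by $M$. Together with Lemma 2.3, this gives the following criterion.

**Corollary 3.2.** *Under Assumptions 1 and 3, let $\beta$ be any schedule with $\beta(T-)=\infty$. The Gibbs curve extends to an absolutely continuous curve $[0,T]\to\mathscr P_p(\mathbb R^d)$ if and only if*
$$H(m)<\frac p{p-1}\,U(m)\quad\text{for every local minimizer }m\ne x_*. \tag{3.2}$$

We look at a one-dimensional example before giving the proof.

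### 3.1 The velocity field in a double well

On $\mathbb R$ the field is explicit [17]:
$$u_\beta(x)=\frac1{\pi_\beta(x)}\int_{-\infty}^xg_\beta\,d\mu_\beta.$$
Suppose that $U$ has three critical points $x_*<z<m$, all non-degenerate, with $U(m)>0$. Near $z$, Laplace's method shows that the integral has size $e^{-\beta U(m)}$, while $\pi_\beta\asymp\beta^{1/2}e^{-\beta U}$. A neighbourhood of $z$ thus contributes an amount of order
$$\beta^{-1/2}e^{\beta(U(z)/q-U(m))}$$
to $\|u_\beta\|_{L^p(\mu_\beta)}$, in agreement with (iv).

Both alternatives in Corollary 3.2 occur for simple potentials. For $U(x)=x^2+\sin^2(\pi x)$, the two side wells have $U(m)\approx0.91$ and $H(m)\approx1.28$, so the $\mathcal W_2$-length is finite. For the double well $\frac12x^2+\cos(2x-\frac12)+C$ used in the experiments of [17], one finds $U(m)\approx0.62$ and $H(m)\approx1.35$, so the $\mathcal W_2$-length is infinite.

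The symmetric double well $(x^2-1)^2$ illustrates the cancellation built into (2.1). It has $\Gamma_p=-\infty$, so its Gibbs curve has finite length for every $p$.

### 3.2 The velocity field in the general case

We use two elementary estimates repeatedly. For a fixed non-empty open set $E$ and fixed $r,s\ge0$,
$$\int_Ee^{-\beta U}dx=e^{-\beta\inf_EU+o(\beta)},\qquad\int_{\{U\ge s\}}|g_\beta|^r\,d\mu_\beta\le e^{-\beta s+o(\beta)}. \tag{3.3}$$
They follow from the continuity of $U$, the bound $e^{-\beta U}\le e^{-(\beta-1)s}e^{-U}$ on $\{U\ge s\}$, and the fact that $\int U\,d\mu_\beta$ decreases in $\beta$. In particular, $Z_\beta=e^{o(\beta)}$ and $\int U\,d\mu_\beta\to0$.

The next lemma is a standard consequence of Hardy's inequality; see Appendix A.

**Lemma 3.3.** *Let $D\subset\mathbb R^k$ be open and convex, and suppose that it contains the closure of the ball $B=\{|x|<\rho+1\}$. Let $W\in C^1(D)$ satisfy $\partial_rW\ge a+(k-1)/r$ for $r=|x|\ge\rho$, where $a,\rho>0$. If $c$ is the Lebesgue mean of a test function $f$ over $B$, then*
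$$\int_D|f-c|^qe^{-W}dx\le C(k,q,a,\rho)\,e^{\sup_BW-\inf_BW}\int_D|\nabla f|^qe^{-W}dx.$$

Take $W=\beta U$, $a=\alpha/2$ and $\rho=\max(R,2d/\alpha)$. We obtain constants $C,\kappa$ such that, for all $\beta\ge1$ and all normalized $f$,
$$\Big\|f-\int f\,d\mu_\beta\Big\|_{L^q(\mu_\beta)}\le Ce^{\kappa\beta}. \tag{3.4}$$
If $E\supset M$ is open, then $\mu_\beta(E)\to1$, so $\|f-f_E\|_{L^q(\mu_\beta)}\lesssim e^{\kappa\beta}$. Hölder's inequality and (3.3) then give
$$\int_{\{U\ge s\}}|f-f_E|\,|g_\beta|\,d\mu_\beta\le e^{\beta(\kappa-s/p)+o(\beta)}. \tag{3.5}$$

*Proof of Theorem 3.1(i).* This is the argument of [17], with Hahn–Banach in place of the Riesz theorem. By (3.4), $S_p$ is locally bounded. The functional $\nabla f\mapsto-\operatorname{Cov}_{\mu_\beta}(f,U)$ has norm $S_p(\beta)$ on a subspace of $L^q(\mu_\beta;\mathbb R^d)$. A norm-preserving extension gives a solution of (3.1) of norm $S_p(\beta)$. No solution has smaller norm, and strict convexity of $L^p$ gives uniqueness.

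By truncation and mollification, a fixed countable subset of $C_c^\infty$ suffices in (3.1) and, after normalization, in the definition of $S_p$. Hence $S_p$ is lower semicontinuous. It also follows that the map $\beta\mapsto u_\beta\pi_\beta^{1/p}\in L^p(dx)$ has a Borel graph, since it is characterized by countably many of the equations (3.1) and the bound $\|u_\beta\|_{L^p(\mu_\beta)}\le S_p(\beta)$. A map between Polish spaces with a Borel graph is Borel [14, Theorem 14.12]. Taking limits of averages over small balls yields a jointly Borel version of $u_\beta(x)$.

Theorem 2.1 now gives absolute continuity on bounded intervals, with $|\mu'|\le S_p$ a.e. The field supplied by the converse half of that theorem solves (3.1) for a.e. $\beta$, so $S_p\le|\mu'|$ a.e. ∎

To improve on (3.4), we use the fact that a normalized function varies by less than $e^{\beta h/q}$, on average, inside a valley of level $h$.

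**Lemma 3.4.** *Let $E,E'$ be non-empty open sets whose closures lie in the same $V\in\mathcal V_h$. There is $\delta>0$ such that, for normalized $f$,*
$$\int_E|f-f_E|\,dx+|f_E-f_{E'}|\lesssim e^{\beta(h/q-\delta)}.$$

*Proof.* Choose a connected finite union $D$ of open balls with $E\cup E'\subset D$ and $\overline D\subset V$. Let $\bar h=\max_{\overline D}U<h$. Chaining the Poincaré inequalities of these balls through their overlaps gives a number $c=c(f)$ with
$$\int_D|f-c|\,dx\lesssim\|\nabla f\|_{L^q(D,dx)}\le(Z_\beta e^{\beta\bar h})^{1/q}.$$
By (3.3), the densities of $\mu_\beta^E$ and $\mu_\beta^{E'}$ are at most $e^{o(\beta)}$. So $f_E$ and $f_{E'}$ are both within $e^{\beta\bar h/q+o(\beta)}$ of $c$. ∎

Fix $\eta,\varepsilon>0$ and put $h_j=\eta+j\varepsilon$. Let $\mathcal E_j$ be the family of non-empty sets
$$E=V\cap\{U<h_j\},\qquad V\in\mathcal V_{h_{j+1}}.$$
The valleys of level $h_{j+1}$ form a disjoint open cover of the compact set $\{U\le h_j\}$. Hence $\mathcal E_j$ is a finite partition of $\{U<h_j\}$, and $\overline E\subset V$. The following proposition separates the bottom of the landscape from the rest.

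**Proposition 3.5.** *Let $\gamma=\max(\Gamma_p,-\eta/p)$. For normalized $f$,*
$$\operatorname{Cov}_{\mu_\beta}(f,U)=\sum_{E\in\mathcal E_0}\mu_\beta(E)\operatorname{Cov}_{\mu_\beta^E}(f,U)+O\big(e^{\beta(\gamma+3\varepsilon)}\big).$$

*Proof.* Let $P_jf$ equal $f_E$ on each $E\in\mathcal E_j$, and let it equal $f$ on $\{U\ge h_j\}$. We integrate
$$f=(f-P_0f)+\sum_{j=0}^{N-1}(P_jf-P_{j+1}f)+P_Nf$$
against $g_\beta\,d\mu_\beta$. The first term gives the sum in the statement.

If $h>\max_{|x|\le R}U$, then $\{U<h\}$ is star-shaped. For large $N$, the family $\mathcal E_N$ therefore consists of a single set $E$, and
$$\int P_Nf\,g_\beta\,d\mu_\beta=\int_{\{U\ge h_N\}}(f-f_E)g_\beta\,d\mu_\beta.$$
By (3.5), we can fix $N$ so large that this is $O(e^{\beta\gamma})$.

For $E\in\mathcal E_j$, let $E^+\in\mathcal E_{j+1}$ be the set containing it. The $j$th middle term contributes
$$\sum_{E\in\mathcal E_j}(f_E-f_{E^+})\int_Eg_\beta\,d\mu_\beta+\sum_{F\in\mathcal E_{j+1}}\int_{F\cap\{U\ge h_j\}}(f-f_F)g_\beta\,d\mu_\beta.$$
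By Lemma 3.4, the second sum is at most $e^{\beta(h_{j+2}/q-h_j)+o(\beta)}$ in absolute value, and $h_{j+2}/q-h_j\le\gamma+2\varepsilon$.

In the first sum, write $E=V\cap\{U<h_j\}$ and put $s=\min(\sigma(V),h_j)$. By the definition of $\sigma$, there is $c\in[0,1]$ such that the images of $\mathbf 1_E\,dx$ and $c\,dx$ under $U$ agree on $[0,s)$. Since $g_\beta\pi_\beta$ is a function of $U$ with integral zero,
$$\Big|\int_Eg_\beta\,d\mu_\beta\Big|=\Big|\int_{\{U\ge s\}}(\mathbf 1_E-c)\,g_\beta\,d\mu_\beta\Big|\le e^{-\beta s+o(\beta)}.$$
Lemma 3.4 gives $|f_E-f_{E^+}|\lesssim e^{\beta h_{j+2}/q}$, so the exponent of this term is at most $h_{j+2}/q-s$. If $s=h_j$, this is at most $\gamma+2\varepsilon$. Otherwise $V$ enters the supremum (2.1), and the exponent is at most $\Gamma_p+\varepsilon$. ∎

For the lower bound we must show that the flux out of $V$ has no cancellation beyond the level $\sigma(V)$. We use the following lemma, a weak form of the Ahlfors–Heins theorem [1]. Appendix A contains a direct proof.

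**Lemma 3.6.** *Let $\nu\ne0$ be a signed Radon measure on $[0,\infty)$ with $\int e^{-s}|\nu|(ds)<\infty$. Let $\tau=\min\operatorname{supp}\nu$ and $G(\beta)=\int e^{-\beta s}\nu(ds)$. For every $\theta\in(0,1)$,*
$$\int_{\theta b}^be^{\tau\beta}|G(\beta)|\,d\beta=e^{o(b)}\qquad(b\to\infty).$$

*Proof of Theorem 3.1(ii).* By Lemma 3.4, the sum over $\mathcal E_0$ in Proposition 3.5 is at most $e^{\beta(\eta+\varepsilon)/q+o(\beta)}$. Letting $\eta,\varepsilon\downarrow0$ gives
$$\limsup_{\beta\to\infty}\beta^{-1}\log S_p(\beta)\le\max(\Gamma_p,0),$$
and the upper bound follows. As $\ell_p(b)\ge\ell_p(2)>0$ for $b\ge2$, it remains to prove the lower bound when $\Gamma_p>0$.

Take $V\in\mathcal V_h$ with $h/q>\sigma:=\sigma(V)$, and take $h'<h$ with $h'/q>\sigma$. Let $\chi$ be smooth, equal to one on $[0,h']$, and supported in $[0,h)$. Then $f=\chi(U)\mathbf 1_V$ is a test function with
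$$\|\nabla f\|_{L^q(\mu_\beta)}\le e^{-\beta h'/q+o(\beta)}.$$
Put $a(\beta)=\int f\,d\mu_\beta$. Then
$$G(\beta):=Z_\beta^2\,a'(\beta)=\iint f(x)\big(U(y)-U(x)\big)e^{-\beta(U(x)+U(y))}\,dx\,dy$$
is the Laplace transform of a signed measure on $[0,\infty)$. Let $\tau\in[0,\infty]$ be the infimum of its support.

We claim that $\tau\le\sigma$. If not, choose $s$ with $\sigma<s<\min(\tau,h')$. Then $|a'(\beta)|\lesssim e^{-s\beta}$, so $a$ has a limit $c$, and
$$\Big|\int(f-c)e^{-\beta U}dx\Big|=Z_\beta|a(\beta)-c|\lesssim e^{-s\beta}.$$
By Lemma 3.6, the image of $(f-c)\,dx$ under $U$ vanishes on $[0,s)$. Since $f=\mathbf 1_V$ on $\{U<s\}$, this says that $|V\cap\{U<r\}|=c\,|\{U<r\}|$ for all $r\le s$. That contradicts $\sigma<s$.

Because $a'=-\operatorname{Cov}_{\mu_\beta}(f,U)$ and $\tau\le\sigma$, we have
$$S_p(\beta)\ge e^{\beta(h'/q-\sigma)+o(\beta)}\,e^{\tau\beta}|G(\beta)|.$$
Integrating over $[\theta b,b]$ and using Lemma 3.6 again gives $\liminf_b b^{-1}\log\ell_p(b)\ge\theta(h'/q-\sigma)$. Let $\theta\uparrow1$ and $h'\uparrow h$, and take the supremum over $h$ and $V$. ∎

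### 3.3 The velocity field below the threshold

Under Assumption 2, write a point near $M$ as $x=z+y$, where $z$ is the nearest point of $M$. The next lemma, proved in Appendix A, says that cooling near $M$ is a normal contraction to leading order.

**Lemma 3.7.** *Under Assumption 2, let $\eta$ be small and $\varepsilon\le\eta$. Then $\mathcal E_0$ consists of the components of $\{U<\eta\}$, one for each component of $M$. For each such set $E$ and every test function $f$,*
$$\Big|\operatorname{Cov}_{\mu_\beta^E}(f,U)-\frac1{2\beta}\int\langle y,\nabla f\rangle\,d\mu_\beta^E\Big|\lesssim\beta^{-2}\|\nabla f\|_{L^q(\mu_\beta^E)}.$$

*Proof of Theorem 3.1(iii).* Fix $\eta$ as in Lemma 3.7, and then $\varepsilon\le\eta$ with $\gamma+3\varepsilon<0$. For normalized $f$ we have $\mu_\beta(E)\|\nabla f\|_{L^q(\mu_\beta^E)}\le1$, so Proposition 3.5 gives
$$\operatorname{Cov}_{\mu_\beta}(f,U)=\frac1{2\beta}\int_{\{U<\eta\}}\langle y,\nabla f\rangle\,d\mu_\beta+O(\beta^{-2}).$$
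By Hölder's inequality, the integral is at most $\|\operatorname{dist}(\cdot,M)\|_{L^p(\mu_\beta)}$. Laplace's method shows that this norm is of order $\beta^{-1/2}$.

For the reverse inequality, fix a test function that equals $|y|^p$ on $\{U<\eta\}$. Its gradient there is $p|y|^{p-2}y$, which is the case of equality in Hölder's inequality. After normalization it attains the bound up to an exponentially small error. ∎

**Remark 3.8.** If $M=\{x_*\}$, the norm in (iii) equals $\mathcal W_p(\mu_\beta,\delta_{x_*})\sim c\beta^{-1/2}$. Hence $\ell_p(\infty)-\ell_p(b)\sim\mathcal W_p(\mu_b,\delta_{x_*})$. Below the threshold, the end of the Gibbs curve is asymptotically as short as a geodesic.

### 3.4 The velocity field at and above the threshold

Let Assumption 3 hold, with $\Gamma_p\ge0$. There are finitely many critical points, and hence finitely many valleys at each level. Call a local minimizer $m\ne x_*$ *dominant* if $H(m)/q-U(m)=\Gamma_p$. In this subsection, $h$ ranges over the distinct values $H(m)$ of the dominant minimizers, and $V_m$ is the valley of level $H(m)$ containing $m$.

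For a critical point $x$, put
$$w(x)=\big|\det\nabla^2U(x_*)/\det\nabla^2U(x)\big|^{1/2}.$$
Let $\mathcal Z_h$ be the set of critical points of index one at level $h$. Near $z\in\mathcal Z_h$, the Morse lemma gives coordinates $(t,y)\in\mathbb R\times\mathbb R^{d-1}$, with orthogonal differential at $z$, in which
$$U=h-\tfrac12\lambda_zt^2+\tfrac12\langle A_zy,y\rangle,\qquad\lambda_z>0,\quad A_z>0.$$
The two local pieces $\{U<h,\ \pm t>0\}$ lie in valleys $V_z^\pm\in\mathcal V_h$, which may coincide. Set
$$I_z=\int_{\mathbb R}e^{-(p-1)\lambda_zs^2/2}ds,\qquad c_z=w(z)\Big(\frac{\lambda_z}{2\pi}\Big)^{1/2}I_z^{1-q}. \tag{3.6}$$
For a function $\phi\colon\mathcal V_h\to\mathbb R$ that vanishes on the valley of $x_*$, define
$$\mathcal D_h(\phi)=\sum_{z\in\mathcal Z_h}c_z|\phi(V_z^+)-\phi(V_z^-)|^q,\qquad\Lambda_h(\phi)=\sum_{\substack{m\text{ dominant}\\H(m)=h}}U(m)w(m)\phi(V_m). \tag{3.7}$$
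The constant in Theorem 3.1(iv) is
$$K_p=\Big(\sum_hk_h^p\Big)^{1/p},\qquad k_h=\sup\{\Lambda_h(\phi):\mathcal D_h(\phi)\le1\}. \tag{3.8}$$
For example, if there is one dominant minimizer $m$ and one saddle $z$ at level $H(m)$, then
$$K_2=U(m)\,w(m)\Big(\frac{2\pi}{\lambda_zw(z)}\Big)^{1/2}.$$

*Proof of Theorem 3.1(iv).*

**Step 1: the constant is positive and finite.** Let $\Sigma_h=\{U\le h\}$. The function equal to $\phi(V)$ on each valley $V$ extends to a locally constant function $\Phi$ on $\Sigma_h\setminus\mathcal Z_h$. Indeed, near a point of level $h$ that is regular or has index at least two, the set $\{U<h\}$ is connected and dense in $\Sigma_h$. Local minimizers of level $h$ are isolated in $\Sigma_h$, and we give them the value zero.

If $\mathcal D_h(\phi)=0$, then $\Phi$ also extends across $\mathcal Z_h$ as a locally constant function. The closures of the valleys of $x_*$ at levels $h+1/n$ decrease to a connected subset of $\Sigma_h$. This subset contains $x_*$ and every $m$ with $H(m)=h$, so $\phi(V_m)=0$ for all such $m$. Since the space of functions $\phi$ is finite-dimensional, we conclude that for every $\phi$,
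$$|\phi(V_m)|^q\le C\,\mathcal D_h(\phi)\quad\text{if }H(m)=h. \tag{3.9}$$
Thus $k_h$ is finite and attained. It is positive because $\Lambda_h\ne0$.

**Step 2: only dominant wells matter.** Let $E_*=\{U<\eta\}$, with $\eta$ as in Lemma 3.7. Around the dominant minimizers choose small balls $B_m$, disjoint from each other and from $E_*$, such that $U(m)<U<qU(m)$ on $\overline{B_m}\setminus\{m\}$. Since $qU(m)\le H(m)$, we have $\overline{B_m}\subset V_m$. We claim that, for normalized $f$,
$$\operatorname{Cov}_{\mu_\beta}(f,U)=\sum_{m\text{ dominant}}(f_{B_m}-f_{E_*})\int_{B_m}g_\beta\,d\mu_\beta+O(\beta^{-3/2}e^{\beta\Gamma_p}). \tag{3.10}$$

To see this, split the integral $\int(f-f_{E_*})g_\beta\,d\mu_\beta$. The set $E_*$ contributes $O(\beta^{-3/2})$ by Lemma 3.7. For a large fixed $s$, the contribution of $\{U\ge s\}$ is exponentially small by (3.5). Replacing $f$ by $f_{B_m}$ on $B_m$ causes an exponentially small error, by Lemma 3.4 at level $qU(m)$.

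There remains the compact set $\{U\le s\}\setminus(E_*\cup\bigcup B_m)$. Each of its points satisfies $H(x)/q-U(x)<\Gamma_p$. This follows from Lemma 2.3 if $H(x)>U(x)$, and otherwise the left side is $-U(x)/p<0$. We can therefore choose $h_x>H(x)$ and a ball $B_x$ around $x$, with closure in the valley of $x_*$ at level $h_x$, such that
$$h_x/q-\inf_{B_x}U<\Gamma_p.$$
That valley also contains $\overline{E_*}$. By Lemma 3.4, the integral $\int_{B_x}|f-f_{E_*}||g_\beta|\,d\mu_\beta$ is exponentially smaller than $e^{\beta\Gamma_p}$. A finite cover proves (3.10).

Laplace's method also gives
$$\int_{B_m}g_\beta\,d\mu_\beta\sim U(m)w(m)e^{-\beta U(m)}. \tag{3.11}$$

**Step 3: the upper bound.** In each $V\in\mathcal V_h$ fix a non-empty open set $E(V)$ with closure in $V$, taking $E_*$ for the valley of $x_*$. Given a normalized $f$, put
$$\phi_h(V)=\beta^{1/2}e^{-\beta h/q}(f_{E(V)}-f_{E_*}).$$
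Fix $\varepsilon>0$. Around the saddles choose disjoint coordinate boxes $Q_z=\{|t|<r,\ |y|<r'\}$. Take $r$ small, and take $r'$ so much smaller that the two ends $Q_z\cap\{\pm t>r/2\}$ have their closures in $V_z^\pm$.

For $r/2<s<r$, Hölder's inequality gives
$$|f(s,y)-f(-s,y)|^q\le(\beta^{-1/2}I_z)^{q-1}\int_{-r}^r|\partial_tf(t,y)|^qe^{\beta\lambda_zt^2/2}dt.$$
Average this uniformly in $s$, and in $|y|<r'$ with the density $Y_\beta^{-1}e^{-\beta\langle A_zy,y\rangle/2}$. The normalizing constant $Y_\beta$ satisfies
$$\frac{Y_\beta}{Z_\beta}\sim w(z)\Big(\frac{\beta\lambda_z}{2\pi}\Big)^{1/2}. \tag{3.12}$$
Let $a_z^\pm$ be the resulting averages of $f$ over the two ends. The distortion of the coordinates tends to one as the box shrinks. For small enough boxes and large $\beta$, Jensen's inequality, (3.6) and (3.12) therefore yield
$$c_z\,\beta^{q/2}e^{-\beta h}|a_z^+-a_z^-|^q\le(1+\varepsilon)\int_{Q_z}|\nabla f|^q\,d\mu_\beta.$$

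The averaging densities grow at most polynomially in $\beta$. By Lemma 3.4, the difference $a_z^\pm-f_{E(V_z^\pm)}$ is thus exponentially smaller than $e^{\beta h/q}$. The same is true of $f_{B_m}-f_{E(V_m)}$ when $H(m)=h$. Summing over the disjoint boxes gives
$$\sum_h\mathcal D_h(\phi_h)\le1+\varepsilon+o(1).$$
The numbers $\phi_h(V_m)$ are bounded by (3.9). Hence (3.10), (3.11) and Hölder's inequality give
$$\beta^{1/2}e^{-\beta\Gamma_p}\operatorname{Cov}_{\mu_\beta}(f,U)=\sum_h\Lambda_h(\phi_h)+o(1)\le(1+\varepsilon)^{1/q}K_p+o(1).$$

**Step 4: the lower bound.** Now choose functions $\phi_h$, independent of $\beta$, with
$$\sum_h\mathcal D_h(\phi_h)=1,\qquad\sum_h\Lambda_h(\phi_h)=K_p.$$
For each saddle, take a smooth function $\Psi_z$ that rises from $0$ to $1$, has compactly supported derivative, and satisfies
$$\int|\Psi_z'(s)|^qe^{\lambda_zs^2/2}ds\le(1+\varepsilon)I_z^{1-q}.$$
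Such a derivative is obtained by cutting off $e^{-(p-1)\lambda_zs^2/2}$ and normalizing. On $Q_z$ put
$$\psi_z=\phi_h(V_z^-)+\big(\phi_h(V_z^+)-\phi_h(V_z^-)\big)\Psi_z(\sqrt\beta\,t).$$

Let $\Phi$ be the extension of $\phi_h$ from Step 1. Cover $\Sigma_h$ by the boxes $Q_z$, $z\in\mathcal Z_h$, and by finitely many open sets $O_j$ such that $\overline{O_j}$ avoids $\mathcal Z_h$ and $\Phi$ has a constant value $\Phi_j$ on $O_j\cap\Sigma_h$. Take smooth functions $\chi_z,\chi_j$, compactly supported in these sets, whose sum is one near $\Sigma_h$. Define
$$f_h=\sum_z\chi_z\psi_z+\sum_j\chi_j\Phi_j.$$
Then $|f_h|\lesssim1$ and $|\nabla f_h|\lesssim\sqrt\beta$.

On $(\Sigma_h\cap Q_z)\setminus\{z\}$ we have $t\ne0$. Consequently, every $x\in\Sigma_h\setminus\mathcal Z_h$ has a fixed neighbourhood on which $f_h\equiv\Phi(x)$ for all large $\beta$. Choose smaller boxes $Q_z'$ around the saddles on which $f_h=\psi_z$. By compactness, there is $\delta>0$ such that $\nabla f_h=0$ on $\{U\le h+\delta\}\setminus\bigcup_{z\in\mathcal Z_h}Q_z'$ for large $\beta$. The part of $\int|\nabla f_h|^qd\mu_\beta$ outside these boxes is therefore exponentially smaller than $e^{-\beta h}$. Inside them, rescaling and (3.12) give
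$$\int_{Q_z'}|\nabla f_h|^q\,d\mu_\beta\le(1+\varepsilon+o(1))\,c_z|\phi_h(V_z^+)-\phi_h(V_z^-)|^q\,\beta^{q/2}e^{-\beta h}.$$
As all boxes are disjoint, the function $f=\beta^{-1/2}\sum_he^{\beta h/q}f_h$ satisfies
$$\|\nabla f\|_{L^q(\mu_\beta)}^q\le1+\varepsilon+o(1).$$

Finally, on the valleys of level $h$ that miss $x_*$ we have $U\ge h/q-\Gamma_p$ by Lemma 2.3. Equality holds exactly at the dominant minimizers with $H(m)=h$. For any fixed $h'\in(h/q-\Gamma_p,h)$, we have $f_h=\Phi$ on $\{U\le h'\}$ when $\beta$ is large. Laplace's method gives
$$\int f_h\,g_\beta\,d\mu_\beta=e^{-\beta(h/q-\Gamma_p)}\big(\Lambda_h(\phi_h)+o(1)\big).$$
Thus $\operatorname{Cov}_{\mu_\beta}(f,U)\sim K_p\beta^{-1/2}e^{\beta\Gamma_p}$. Letting $\varepsilon\downarrow0$ in Steps 3 and 4 completes the proof. ∎

### 3.5 On degenerate minima and a polynomial with infinite length

Theorem 3.1 gives subexponential growth, but does not decide finiteness, in two cases: $\Gamma_p=0$ without Assumption 3, and $\Gamma_p<0$ without Assumption 2. In the second case some hypothesis near $M$ is unavoidable, even for polynomials.

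**Example 3.9.** For $x=(t,y)\in\mathbb R\times\mathbb R^4$, let
$$U(x)=(|y|^2-t^2)^2+P(t),\qquad P(t)=t^{40}(1+t+t^2).$$
Then $\langle\nabla U(x),x\rangle\ge4U(x)>0$ for $x\ne0$, and $U(x)\ge c|x|^4$ for large $|x|$. So the hypotheses of [17] hold, and the origin is the only critical point. All sublevel sets are star-shaped, which gives $\Gamma_2=-\infty$. We show that nevertheless $\ell_2(\infty)=\infty$.

Integrating out $y$ with $s=|y|^2$, and using
$$\int_0^\infty se^{-\beta(s-t^2)^2}ds=t^2\sqrt{\pi/\beta}+O(\beta^{-1}e^{-\beta t^4}),$$
we see that the law of $t$ has a density proportional to
$$\big(t^2+O(\beta^{-1/2}e^{-\beta t^4})\big)e^{-\beta P(t)}.$$
The integral of this expression is of order $\beta^{-3/40}$. For $\beta\in[b,2b]$, both the error term and the slab $|t|\le b^{-1/4}$ therefore carry probability $O(b^{-27/40})$.

Let $f=\psi(b^{1/4}t)$, where $\psi$ is smooth and equals the sign function outside $[-1,1]$. Then $\|\nabla f\|_{L^2(\mu_\beta)}\lesssim b^{-7/80}$. The substitution $r=t(1+t+t^2)^{1/40}$ gives $P=r^{40}$ and, near zero,
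$$t^2\,dt=\big(r^2-r^3/10+O(r^4)\big)\,dr.$$
Hence $\int f\,d\mu_\beta=-(c_0+o(1))\beta^{-1/40}$ on $[b,2b]$, with $c_0>0$. Comparing $\beta=b$ with $\beta=2b$ yields
$$\ell_2(2b)-\ell_2(b)\gtrsim b^{7/80-1/40}=b^{1/16}.$$

## 4 Controlled annealing down to zero temperature

For a schedule $\beta$, consider
$$dX_t=\big(a_t-\nabla U(X_t)\big)dt+\sqrt{2/\beta(t)}\,dB_t. \tag{4.1}$$
We say that a progressively measurable control $a$ *tracks* the schedule if $\operatorname{Law}(X_t)=\mu_{\beta(t)}$ for every $t<T$. In [17] a controlled diffusion following the Gibbs curve is constructed for bounded $\beta$, under an additional linear growth assumption on $v_t$ when $d>1$. For existence, Theorem 2.2 makes that assumption unnecessary. We make no claim about uniqueness.

**Proposition 4.1.** *Let $U$ satisfy Assumption 1, and consider schedules with $\beta(T-)=b\in(1,\infty]$.*

**(a)** *If $\ell_p(b)<\infty$, then for every such schedule, equation (4.1) with $a_t=\beta'(t)u_{\beta(t)}(X_t)$ has a weak solution that tracks the schedule and has continuous paths on $[0,T]$. If $b=\infty$, then $X_T\in M$ almost surely.*

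**(b)** *Over all such schedules and all tracking controls,*
$$\inf\mathbb E\int_0^T|a_t|^p\,dt=\frac{\ell_p(b)^p}{T^{p-1}}.$$
*The infimum is attained when it is finite.*

*Proof.* (a) Extend $\rho_t=\mu_{\beta(t)}$ continuously to $t=T$. For $f\in C_c^\infty$, integration by parts gives
$$\int\big(\beta^{-1}\Delta f-\langle\nabla U,\nabla f\rangle\big)\,d\mu_\beta=0. \tag{4.2}$$
Together with (3.1), this shows that $\rho_t$ solves the forward equation with drift $v_t-\nabla U$, where $v_t=\beta'(t)u_{\beta(t)}$.

We check the integrability conditions of Theorem 2.2. First, $\int_0^T\!\int|v_t|\,d\rho_t\,dt\le\ell_p(b)$. Second, the divergence theorem gives $\int_{|x|<r}\langle\nabla U,x\rangle\,d\mu_\beta\le d/\beta$ for every $r$. The integrand is positive for $|x|\ge R$, so $\int|\langle\nabla U,x\rangle|\,d\mu_\beta$ is bounded in $\beta$.

Theorem 2.2 now provides a solution of the martingale problem with marginals $\rho_t$. The drift is almost surely integrable along its paths, so localization and Lévy's characterization turn it into a weak solution. If $b=\infty$, then $\rho_T$ is carried by $M$.

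(b) Let $a$ be a tracking control of finite cost. Itô's formula and (4.2) give, for $f\in C_c^\infty$ and a.e. $t$,
$$\mathbb E\langle\nabla f(X_t),a_t\rangle=-\beta'(t)\operatorname{Cov}_{\mu_{\beta(t)}}(f,U).$$
Using the countable family from the proof of Theorem 3.1(i), we obtain $\beta'(t)S_p(\beta(t))\le(\mathbb E|a_t|^p)^{1/p}$ for a.e. $t$. Integration and Hölder's inequality give the lower bound.

The function $S_p$ is positive and lower semicontinuous, hence locally bounded away from zero. So $\ell_p(\beta(t))=t\,\ell_p(b)/T$ defines a locally Lipschitz schedule whenever $\ell_p(b)<\infty$. For this schedule, the control in (a) attains the bound. ∎

In particular, under Assumptions 1 and 3, the Gibbs curve can be tracked to the global minimizer in finite time with finite quadratic control cost if and only if $H(m)<2U(m)$ at every other local minimizer $m$.

## References

[1] L. Ahlfors and M. Heins. Questions of regularity connected with the Phragmén–Lindelöf principle. *Ann. of Math.* 50, 1949.

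[2] L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. 2nd edition, Birkhäuser, 2008.

[3] L. Aubert. Controlled swarm gradient dynamics. arXiv:2603.12039.

[4] B. Avelin and V. Julin. A note on the capacity estimate in metastability for generic configurations. arXiv:2210.08787.

[5] F. Barret. Sharp asymptotics of metastable transition times for one dimensional SPDEs. arXiv:1201.4440.

[6] V. I. Bogachev, M. Röckner and S. V. Shaposhnikov. On the Ambrosio–Figalli–Trevisan superposition principle for probability solutions to Fokker–Planck–Kolmogorov equations. *J. Dynam. Differential Equations* 33, 2021.

[7] A. Bovier, M. Eckhoff, V. Gayrard and M. Klein. Metastability in reversible diffusion processes I. *J. Eur. Math. Soc.* 6, 2004.

[8] J. Chemseddine, C. Wald, R. Duong and G. Steidl. Neural sampling from Boltzmann densities: Fisher–Rao curves in the Wasserstein geometry. arXiv:2410.03282.

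[9] H. Chen and S. Liu. Transport along local annealing paths: Wasserstein geometry and multimodal sampling. arXiv:2611.05605.

[10] W. Guo, M. Tao and Y. Chen. Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. arXiv:2407.16936.

[11] M. Hasenpflug, D. Rudolf and B. Sprungk. Wasserstein convergence rates of increasingly concentrating probability measures. arXiv:2207.08551.

[12] Y. He, T. Jiang, Z. Lei, S. Wang and C. Zhang. Understanding simulated annealing: from weak Poincaré inequalities to a discrete optimal transport framework. arXiv:2605.05877.

[13] R. Holley, S. Kusuoka and D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.* 83, 1989.

[14] A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[15] B. Máté and F. Fleuret. Learning interpolations between Boltzmann densities. *Trans. Mach. Learn. Res.*, 2023.

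[16] G. Menz and A. Schlichting. Poincaré and logarithmic Sobolev inequalities by decomposition of the energy landscape. *Ann. Probab.* 42, 2014.

[17] V. Molin, A. Ringh, M. Schauer and A. Sharma. Controlled stochastic processes for simulated annealing. arXiv:2504.08506.

## A Deferred proofs

### A.1 Proofs of Section 3.2

*Proof of Lemma 3.3.* Let $F=(f-c)\min(1,(r-\rho)^+)$. Along a ray, the weight $\omega=r^{k-1}e^{-W}$ satisfies $-\omega'\ge a\omega$ for $r\ge\rho$. Since $F$ vanishes at $r=\rho$, integration by parts over any segment $[\rho,s]$ of the ray in $D$ gives
$$a\int_\rho^s|F|^q\omega\,dr\le q\int_\rho^s|F|^{q-1}|\partial_rF|\,\omega\,dr.$$
Hölder's inequality and integration over the rays yield
$$\int_D|F|^qe^{-W}dx\le(q/a)^q\int_D|\partial_rF|^qe^{-W}dx.$$
Now $F=f-c$ outside $B$, and $|\partial_rF|\le|\nabla f|+|f-c|\mathbf 1_B$. The unweighted Poincaré inequality on $B$ bounds the remaining terms, at the cost of the factor $e^{\sup_BW-\inf_BW}$. ∎

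*Proof of Lemma 3.6.* After translating $\nu$ and multiplying it by a constant, we may assume that $\tau=0$ and that the holomorphic function $F(z)=G(1+z)$ satisfies $|F|\le1$ for $\operatorname{Re}z>0$. The upper bound is then immediate.

Suppose that $\int_{\theta b}^b|G|\le e^{-3\varepsilon b}$ for some $\varepsilon>0$ along a sequence $b\to\infty$. Cauchy's estimate gives $|G'|\le1$ on $[2,\infty)$, so $|G(\beta)|^2\le2\int_\beta^{\beta+1}|G|$ there. For large $b$ in the sequence, it follows that $|F|\le e^{-\varepsilon b}$ on $bI$, where $I=[\theta,(1+\theta)/2]$.

Let $\omega$ be the bounded harmonic function on $\{\operatorname{Re}z>0\}\setminus I$ with boundary values one on $I$ and zero on the imaginary axis. The maximum principle gives
$$\log|F(z)|\le-\varepsilon b\,\omega(z/b).$$
By reflection and Hopf's lemma, $\omega(z)=c\operatorname{Re}z+O(|z|^2)$ near zero, with $c>0$. Letting $b\to\infty$ along the sequence, we obtain $|F(z)|\le e^{-c\varepsilon\operatorname{Re}z}$.

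Thus $e^{c\varepsilon z}F(z)/(1+z)$ belongs to the Hardy space $H^2$ of the right half-plane. The function $F(z)/(1+z)$ is the Laplace transform of $e^{-s}\nu([0,s])$. By the Paley–Wiener theorem and uniqueness of Laplace transforms, $\nu([0,s])=0$ for a.e. $s<c\varepsilon$. This contradicts $\tau=0$. ∎

### A.2 Proofs of Section 3.3

*Proof of Lemma 3.7.* Let $N$ be a component of $M$, of codimension $k\ge1$. In a thin tube around $N$, the function $U$ is uniformly convex on the normal discs, and $dx=J(z,y)\,dy\,dz$ with $J$ smooth and positive. For small $\eta$, the set $\{U\le2\eta\}$ lies in the disjoint union of these tubes. For $h\le2\eta$, the normal fibres of $\{U<h\}$ are convex and contain $y=0$. This proves the description of $\mathcal E_0$. Moreover, the fibres of $E$ contain a ball of fixed radius.

Write $\nu=\mu_\beta^E$, and let $\nu_z$ be its conditional law given $z$. By Laplace's method, the marginal density of $z$ is bounded above and below, and uniformly in $z$,
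$$\int|y|^j\,d\nu_z\asymp\beta^{-j/2}\quad(j\ge0),\qquad\int U\,d\nu_z=\frac k{2\beta}+O(\beta^{-2}). \tag{A.1}$$
There is no term of order $\beta^{-3/2}$ because odd Gaussian moments vanish. By homogeneity, assume that $\|\nabla f\|_{L^q(\nu)}\le1$.

On a fibre, put $y=\xi/\sqrt\beta$ and $W=\beta U-\log J$. As a function of $\xi$, the radial derivative of $W$ is at least $c|\xi|-C\beta^{-1/2}$, and $W$ has bounded oscillation on each fixed ball. So Lemma 3.3 applies with constants independent of $z$ and of large $\beta$. If $F(z)$ is the Lebesgue mean of $f$ over the normal disc $|y|<(\rho+1)/\sqrt\beta$, we get
$$\|f-F\|_{L^q(\nu)}\lesssim\beta^{-1/2}. \tag{A.2}$$

Differentiating $F$ in a local orthonormal normal frame bounds $|\nabla_NF(z)|$ by a constant times the mean of $|\nabla f|$ over that disc. There the density of $\nu_z$ is of order $\beta^{k/2}$, so $|\nabla_NF(z)|\lesssim\|\nabla f\|_{L^q(\nu_z)}$. The Poincaré inequality on $N$, which is trivial when $N$ is a point, gives a constant $\bar F$ with $\|F-\bar F\|_{L^q(\nu)}\lesssim1$. By (A.1),
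$$\operatorname{Cov}_\nu(F,U)=\int(F-\bar F)\Big(\int U\,d\nu_z-\int U\,d\nu\Big)d\nu=O(\beta^{-2}). \tag{A.3}$$

Let $\chi(|y|)$ be a smooth cutoff, equal to one near zero and compactly supported in every fibre of $E$. Taylor's formula gives, throughout $E$,
$$\zeta:=-\frac{e^{\beta U}}{2\beta J}\nabla_y\cdot\big(\chi\,y\,Je^{-\beta U}\big)=U-\frac k{2\beta}+O\big(|y|^3+|y|/\beta\big).$$
By (A.1), $\|U-\int U\,d\nu-\zeta\|_{L^p(\nu)}\lesssim\beta^{-3/2}$. Using (A.2) and integrating by parts on each fibre, we find
$$\operatorname{Cov}_\nu(f-F,U)=\int(f-F)\zeta\,d\nu+O(\beta^{-2})=\frac1{2\beta}\int\chi\langle y,\nabla f\rangle\,d\nu+O(\beta^{-2}).$$
Removing $\chi$ causes an exponentially small error. Adding (A.3) proves the lemma. ∎
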